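# Doing Without the Feedback Link: Tracking Unstable Systems With Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether memoryless sensors need feedback from a fusion center in order to track an unstable linear system through a finite alphabet. The system is Gaussian and detectable, the measurements are scalar, and the links are noiseless. We show that feedback is not needed to bound any one prescribed moment of the estimation error. If the system has one eigenvalue $a$ with $|a|>1$ and is otherwise strictly stable, a single fixed quantizer of the raw measurement, with $\lfloor |a|\rfloor+1$ symbols, is enough. Under nondegenerate process noise, no encoder can use fewer symbols. For a general system, a deterministic sequence of periodic quantizers suffices with one bit per sample more than the data rate theorem requires. If alphabet sizes may vary with time, any average rate above the data rate limit suffices. We also identify what is lost. For an exponentially unstable system with nondegenerate noises, no feedback-free policy with a bounded alphabet keeps all moments bounded at once, whereas for a scalar system a policy with feedback does.

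## I. Introduction

In a wireless sensor network, successive measurements of a process are often made by different sensors, each of which can send only a few bits. When the process is unstable, its measurements soon leave the range of any ordinary quantizer. The usual remedy is to let a fusion center broadcast a prediction and to quantize the innovation. This is the architecture of the sign of innovations filter [2], of the Kalman like particle filter of Sukhavasi and Hassibi [1], and of the high rate schemes in [3]. It requires every sensor to listen to the broadcast. The motivation given in [1] is that quantizing large raw measurements produces large errors. In this paper we ask whether that difficulty is inherent, or is only a consequence of using intervals as quantization cells.

The rate needed by an encoder with memory is well understood. Nair and Evans [4] proved the data rate theorem for mean square stability. They also showed that a static finite quantizer followed by a static controller fails under unbounded noise. Known schemes adapt the quantizer to the past by zooming [5]; see [6] for partially observed systems. For a scalar system with gain $a$, Kostina, Peres, Ranade and Sellke [7] showed that $\lfloor |a|\rfloor+1$ symbols are necessary and sufficient, again with an adaptive quantizer.

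The closest work on non-adaptive encoders that we know is that of Sahai and Mitter [8, Sec. V]. For a scalar system with bounded disturbances, they periodically sample the state and send a random label of its lattice cell, with fresh common randomness each time. On a noiseless link with $L$ symbols, their condition for a bounded $p$-th moment reads $L>|a|^{1+p}$. Memoryless encoders are also the subject of a report by Shimokawa and Aihara [9]. We could not consult its full text and cannot exclude some overlap with it.

We remove both adaptation and the dependence of the rate on $p$. For systems with a single unstable mode, Theorem 4.1 attains the alphabet size of [7] with one deterministic, time-invariant, memoryless quantizer. Theorem 5.1 treats all detectable systems with scalar measurements, using time-varying periodic quantizers. Its first part extends the condition of [8] to vector systems and Gaussian noise, and its second part gives a condition that is free of $p$. Theorem 6.1 shows that, for exponentially unstable systems with nondegenerate noises, the loss of feedback forces heavy tails.

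Several tools are borrowed. Periodic quantizers appear in [10], [11], and Gray codes are used for non-adaptive distributed estimation in [12]. Our derandomization is a discounted form of the method of conditional expectations [13]. The achievability results are existence theorems, and we make no claim about decoding complexity.

### A. Notation

1. $u_{i:j}$ denotes $(u_i,\dots,u_j)$. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $\|\cdot\|_1$.
2. For real $z$, $\{z\}$ is the fractional part and $\|z\|$ is the distance to the nearest integer.
3. If $F$ has eigenvalues $\lambda_i$, then $\rho=\max_i|\lambda_i|$ and $M=\prod_i\max(1,|\lambda_i|)$.
4. $\mathcal H$ denotes entropy. Logarithms are natural unless a base is shown.
5. $C$ denotes a constant that does not depend on time and may change from line to line.
6. We use the following fact. If $\alpha$ is uniform on $[0,1)$ and $z\ne0$, then $\alpha z \bmod 1$ falls in a given arc of length $\ell$ with probability at most
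$$\ell\,(1+1/|z|).\tag{1}$$

## II. Problem Statement and Background

Consider the system
$$x_{n+1}=Fx_n+w_n,\qquad y_n=Hx_n+v_n,\qquad n\ge0,\tag{2}$$
with $x_n\in\mathbb R^d$ and $y_n\in\mathbb R$. The variables $x_0,w_n,v_n$ are independent centered Gaussians with covariances $P_0,W,R$. Throughout, $(F,H)$ is detectable and $\rho\ge1$. The sensor active at time $n$ sends a symbol $q_n\in\{0,\dots,L-1\}$ over a noiseless link. In the causal quantization policies of [1], $q_n$ is a function of $y_n$ and $q_{0:n-1}$.

**Definition 1 (Feedback-free policy).** A feedback-free policy is a deterministic sequence of Borel maps $g_n:\mathbb R\to\{0,\dots,L-1\}$, with $q_n=g_n(y_n)$. It is *static* if $g_n$ does not depend on $n$.

**Definition 2 (Tracking).** A policy *tracks in $p$-th moment* if there are estimates $\hat x_n=\hat x_n(q_{0:n})$ with $\sup_n\mathbb E|x_n-\hat x_n|^p<\infty$.

For $p\ge1$, the $L^p$ error of the optimal filter $\mathbb E[x_n|q_{0:n}]$ is at most twice that of any other estimate. So every tracking result below with $p\ge 1$ also holds for the optimal filter.

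If $W\succ0$, then $L>M$ is necessary for tracking in any moment, whatever the encoders know [4], [7]. Indeed, consider the part of $x_n$ belonging to the $d'$ eigenvalues of modulus at least one. Its conditional entropy power $N_n$ given $q_{0:n-1}$ satisfies $N_{n+1}\ge(M/L)^{2/d'}N_n+c$ with $c>0$, and a bounded error moment forces $N_n$ to be bounded. With varying alphabet sizes, the same recursion shows that the average rate must be at least $\log_2M$ bits.

## III. An Estimator and Two Lemmas

Two reductions are used in the proofs of Theorems 4.1 and 5.1.

First, the strictly stable part of the state has bounded moments. We estimate it by zero and absorb its contribution to $y_n$ into $v_n$, which becomes colored. We may thus assume that all eigenvalues have modulus at least one, that $(F,H)$ is observable, and that $M=|\det F|$.

Second, we may multiply the state and the measurement by any $\sigma>0$, since the sensor can apply its quantizer to $\sigma y_n$. Hence the noise can be made as small as we wish.

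In each proof, a trajectory will be described by disturbance vectors $\xi_n$, $n\in\mathbb Z$. For a parameter $\varepsilon>0$, define the *slack* at time $t$ by
$$b_t(\xi)=\sup_{k\ge0}\Big(\sum_{n=t-k}^{t-1}\|\xi_n\|_1-\varepsilon k\Big).$$

**Lemma 3.1.** *Let $\xi_n\in\mathbb R^r$ be centered and jointly Gaussian. Suppose that the covariance matrix of every finite segment has operator norm at most $K$. Given $\varepsilon,\Lambda>0$, we have $\sup_t\mathbb E e^{\Lambda b_t(\sigma\xi)}\le2$ for all small enough $\sigma$.*

*Proof.* A sum of $k$ terms $\|\xi_n\|_1$ is the maximum of $2^{rk}$ centered Gaussians, each of variance at most $Krk$. Choose $\lambda\ge\Lambda$ with $e^{\lambda\varepsilon}\ge2\cdot4^r$, and then $\sigma$ with $e^{\lambda^2\sigma^2K/2}\le2$. This gives
$$\mathbb Ee^{\lambda b_t(\sigma\xi)}\le\sum_{k\ge0}4^{rk}e^{-\lambda\varepsilon k}\le2.\qquad\blacksquare$$

Our disturbances are finite sums of white noises passed through summable filters and of summable sequences multiplied by a fixed Gaussian vector. The lemma therefore applies to them.

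---

**Alg 1. Least Slack Estimator**

1. At time $t$, consider all *candidates*, that is, all trajectories, with arbitrary disturbances $\xi'$, that would have produced the received symbols $q_{0:t-1}$.
2. Choose a candidate whose slack $b_t(\xi')$ is within $1$ of the infimum.
3. Output the state of this candidate at time $t$.

---

The true trajectory is a candidate. Writing $b$ for its slack, we obtain
$$\sum_{n=t-k}^{t-1}\big(\|\xi_n\|_1+\|\xi'_n\|_1\big)\le2b+1+2\varepsilon k\qquad\text{for all }k\ge0.\tag{3}$$
So the quantizers should make it impossible, or unlikely, for two distant trajectories to produce the same symbols unless their disturbances are large. This must hold in every time window, and an independent random design would fail in some windows. The next lemma deals with this.

**Lemma 3.2.** *Let $c_m$, $m\ge m_0$, be independent random elements. For $m_0\le i\le j$, let $Z_{i,j}\ge0$ be a measurable function of $c_{i:j}$ with $\mathbb EZ_{i,j}\le K\,8^{-(j-i+1)}$. Then there is one realization of $(c_m)$ for which $Z_{i,j}\le K\,2^{-(j-i+1)}$ for all $i\le j$.*

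*Proof.* Set $\Psi_{m_0-1}=0$ and
$$\Psi_m=\sum_{i\le m\le j}2^{j-m}\,2^{j-i+1}\,\mathbb E[Z_{i,j}\mid c_{m_0:m}].$$
Fix the elements before $c_m$ and average over $c_m$. The terms with $i<m$ contribute at most $\Psi_{m-1}/2$. The terms with $i=m$ contribute at most $\sum_{k\ge1}2^{k-1}2^kK8^{-k}=K/2$. So the $c_m$ can be chosen one at a time to keep $\Psi_m\le K$. The terms with $j=m$ give the claim. $\blacksquare$

## IV. Tracking With a Single Fixed Quantizer

**Theorem 4.1 (One unstable mode).** *Suppose that $F$ has a simple eigenvalue $a$ with $|a|>1$ and that all its other eigenvalues lie in the open unit disc. For every integer $L>|a|$ and every $p>0$, there is a static policy $q_n=g(y_n)$ with $L$ symbols that tracks in $p$-th moment. The map $g$ has finitely many discontinuities in each bounded interval, and it depends on $p$ only through the scale of its input.*

*Proof.* See the Appendix. $\blacksquare$

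By Section II, the condition $L>|a|$ cannot be weakened when $W\succ0$. The sensors have no memory, no feedback and no clock. The growth of the measurement takes the place of a clock, since $\log|y_n|$ advances by almost exactly $\log|a|$ at each step.

We now describe $g$. Put $\beta=|a|$. For a large integer $J$, let
$$Q=L^{J^2},\qquad T=J+5+J(J+1),$$
and fix an irrational $\tau\in(T,T+1)$. For $m\ge1$, *frame* $m$ consists of the $T$ *shells*
$$\{y:\ m\tau+i\le\log_\beta|y|<m\tau+i+1\},\qquad i=0,\dots,T-1.$$
Outside the frames, $g=0$. On the first $J+5$ shells of frame $m$, it takes the values
$$0,\ \underbrace{1,\dots,1}_{J+1},\ 0,\ c_m,\ \mathbf 1_{y>0},$$
where $c_m$ is a fixed bit. We call the run of ones the *marker*. The remaining shells form $J$ groups. Each group has one shell on which $g=0$, followed by $J$ *data shells*.

Let $\Gamma:\mathbb Z/Q\mathbb Z\to\{0,\dots,L-1\}^{J^2}$ be a cyclic Gray code, that is, a bijection for which $\Gamma(f)$ and $\Gamma(f+1)$ differ in exactly one coordinate. For instance, take the successive differences, modulo $L$, of the base $L$ digits of $f$, padded with a leading zero. If the $l$-th data shell is shell $i$ of frame $m$, then on that shell
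$$g(y)=\Big[\Gamma\big(\lfloor Q\alpha_m\beta^{-i}|y|\rfloor \bmod Q\big)\Big]_l,\tag{4}$$
where $\alpha_m\in[0,1)$ is fixed.

The factor $\beta^{-i}$ undoes the growth inside a frame, so all its data shells quantize nearly the same number. The Gray code makes the resulting word meaningful even when the sensors round that number differently. The marker, the bits $c_m$ and the sign separate trajectories of different magnitudes or signs.

## V. Tracking a General System

With several unstable modes, successive sensors see different linear functions of the state, and they can no longer cooperate as in (4). We therefore give them a clock and let each one use a periodic quantizer.

**Theorem 5.1 (General systems).** *Let $p>0$, and suppose that one of the following holds:*

*(a) $L>M^{1+p}$;*

*(b) $L>2M$.*

*Then there are deterministic numbers $\alpha_n,\theta_n$ such that the feedback-free policy*
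$$q_n=\lfloor L\{\alpha_ny_n+\theta_n\}\rfloor\tag{5}$$
*tracks in $p$-th moment.*

*Proof.* See the Appendix. $\blacksquare$

Part (a) shows that $L>M$ suffices for some positive moment, and hence for an error that is bounded in probability. For part (b), suppose that $W\succ0$ and that any scheme at all tracks with $L_0$ symbols. Then $L_0>M$, so $2L_0$ symbols suffice without feedback or memory, for any prescribed moment. This extra bit disappears if rate is measured on average, as in [4].

**Corollary 5.2 (Average rate).** *Let $p>0$ and $\bar R>\log_2M$. There is a feedback-free policy with periodically varying alphabet sizes and average rate below $\bar R$ bits per sample that tracks in $p$-th moment.*

*Proof.* Let $N$ be a large prime such that no ratio of distinct nonzero eigenvalues of $F$ is an $N$-th root of unity. Then $\ker(F^N-\lambda^NI)=\ker(F-\lambda I)$ for every nonzero eigenvalue $\lambda$, so $(F^N,H)$ is detectable. Let only every $N$-th sensor transmit, with $\lfloor2M^N\rfloor+1$ symbols. Apply Theorem 5.1(b) to the sampled system, and predict between samples. The average rate tends to $\log_2M$ as $N\to\infty$. $\blacksquare$

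### A. A Comment on Closing the Loop

Suppose that $x_{n+1}=Fx_n+Gu_n+w_n$, where the fusion center chooses $u_n$, and that $F-GK$ is strictly stable.

**Corollary 5.3.** *If $L>2M$ and $p\ge1$, then a policy of the form (5), together with $u_n=-K\hat x_n$ for a suitable estimate $\hat x_n$, gives $\sup_n\mathbb E|x_n|^p<\infty$.*

*Proof.* The proof of Theorem 5.1(b) involves only the difference between two trajectories. Run Alg 1 with candidates driven by the recorded inputs, and estimate the strictly stable part by its response to those inputs. The inputs cancel from all differences, so $x_n-\hat x_n$ is bounded in $L^p$. The claim follows from $x_{n+1}=(F-GK)x_n+GK(x_n-\hat x_n)+w_n$. $\blacksquare$

## VI. What Feedback Provides

The policies above depend on $p$. We now show that this is unavoidable, however large the alphabet.

**Theorem 6.1 (Heavy tails).** *Suppose that $\rho>1$, $W\succ0$ and $R>0$. For every feedback-free policy with a bounded alphabet, there is a $p$ such that the policy does not track in $p$-th moment.*

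The idea is that bounding all moments requires information of order $\log\rho$ per symbol in each of infinitely many disjoint ranges of scales. A sensor without feedback must serve all these ranges at once.

*Proof.* We work with the original model (2). Suppose that the optimal filter $\hat x_n$ has all error moments bounded. Put $s_n=Hx_n$ and $\hat s_n=HF\hat x_{n-1}$. Then $s_n-\hat s_n$ also has all moments bounded. Detectability and $W\succ0$ give $\operatorname{Var}s_n\to\infty$. With $Z$ an independent standard Gaussian, define
$$h_n(r)=\mathcal H\big(g_n(s_n+rZ)\mid s_n\big),\qquad\varphi(r)=\liminf_{N\to\infty}\frac1N\sum_{n<N}h_n(r).$$
Clearly $0\le\varphi\le\log L$. We show that for each $r>0$ there is an $r'>0$ with $\varphi(r')\ge\varphi(r)+\frac12\log\rho$. Iterating this gives a contradiction.

We will twice use the standard inequality
$$P'(E)\log\frac1{P(E)}\le D(P'\|P)+\log2.\tag{6}$$

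*Changing the noise.* Fix a small $\varepsilon>0$, and let $I=\{n+1,\dots,n+k\}$. Let $P'$ be the law under which $v_i$ has variance $r^2$ for $i\in I$, with everything else unchanged, including the estimator. Then $D(P'\|P)=C_rk$.

Let $E$ be the event that $|x_{n+k}-\hat x_{n+k}|$, or some $|s_i-\hat s_i|$ with $i\in I$, exceeds $e^{\varepsilon k}$. For every $p$ we have $P(E)\le(k+1)C_pe^{-p\varepsilon k}$. Taking $p$ large in (6) gives $P'(E)\le\varepsilon$ for all large $k$, uniformly in $n$. From now on, entropies are computed under $P'$.

*A lower bound.* The mutual information between $x_{0:n+k}$ and $q_{n+1:n+k}$, given $q_{0:n}$, equals
$$\mathcal I=\sum_{i\in I}\big[\mathcal H(q_i\mid q_{0:i-1})-h_i(r)\big].$$
Given $q_{0:n}$, the state $x_{n+k}$ contains the independent summand $F^{k-1}w_n$. It therefore lies in any given ball of radius $e^{\varepsilon k}$ with conditional probability at most $Ce^{\varepsilon k}\rho^{-k}$. Apply (6) to the joint law and the conditional product law, with the event $|x_{n+k}-\hat x_{n+k}|\le e^{\varepsilon k}$. This gives
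$$\mathcal I\ge(1-\varepsilon)k(\log\rho-\varepsilon)-C.\tag{7}$$

*An upper bound.* Choose $r'\ge(e^{\varepsilon k}+r)/\varepsilon$. By data processing,
$$\mathcal H(q_i\mid q_{0:i-1})\le\mathcal H(q_i\mid\hat s_i+r'Z).$$
The laws of $(q_i,\hat s_i+r'Z)$ and $(q_i,y_i+r'Z)$ differ in total variation by at most $\mathbb E'\min(1,|\hat s_i-y_i|/r')\le2\varepsilon$. Also, since $\operatorname{Var}s_i\to\infty$, the Gaussian pairs $(y_i,y_i+r'Z)$ and $(s_i+r'Z,s_i)$ differ in total variation by at most $\varepsilon$ for all large $i$.

For a variable with $L$ values, a change of $t\le\frac12$ in the joint law, in total variation, changes the conditional entropy by at most $\omega(t)=t\log L+\mathcal H(\mathrm{Bernoulli}(t))$. To see this, write both laws as mixtures with a common component of weight $1-t$. Hence
$$\mathcal H(q_i\mid q_{0:i-1})\le h_i(r')+\omega(3\varepsilon).$$

Combine this with (7), taking $\varepsilon$ small and then $k$ large. For all large $n$,
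$$\sum_{i\in I}\big[h_i(r')-h_i(r)\big]\ge\tfrac k2\log\rho.$$
Summing over consecutive windows completes the proof. $\blacksquare$

The obstruction does come from the absence of feedback. The following is a variant of the standard zooming argument [5], [14], and we include it for comparison.

**Proposition 6.2.** *Let $d=1$, $H=1$, $F=a$ with $|a|>1$, and $L\ge8|a|+1$. There is a policy in which $q_n$ depends only on $y_n$ and $q_{0:n-1}$ and which tracks in every moment.*

*Proof.* See the Appendix. $\blacksquare$

## VII. Examples

*Example 1.* Consider a scalar system with $1<|a|<2$ and $H\neq0$. By Theorem 4.1, one fixed binary quantizer of $y_n$ gives the optimal filter a bounded mean squared error. For comparison, the modified Riccati recursion that [1], [2] associate with the sign of innovations is unbounded once $a^2(1-2/\pi)>1$, which holds for $|a|\ge1.66$.

*Example 2.* The double and triple integrators in Examples 2 and 4 of [1] have $M=1$. By Theorem 5.1(a), one bit per sample, without feedback, tracks them in open loop in any prescribed moment.

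*Example 3.* The unstable variant in Example 4 of [1] is observable and has $M=1.1$. Since $1.1^7<2$, one bit per sample tracks it in open loop in sixth moment. By Corollary 5.3, three symbols stabilize it in any prescribed moment.

## VIII. Conclusions

For a prescribed error moment, quantized measurements can replace quantized innovations. There is no loss in average rate for any detectable system of the form (2). There is no loss in fixed alphabet size when a single mode is unstable and the rest are strictly stable, and in that case the quantizer can be static. For exponentially unstable systems with nondegenerate noises, feedback is still needed to bound all moments at once.

Two questions remain open for systems with several modes on or outside the unit circle. We have not determined the exact fixed alphabet size needed for mean square tracking: $L>M$ is necessary when $W\succ0$, and $L>\min(2M,M^3)$ is sufficient. We also do not know whether a static quantizer always suffices.

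## Appendix

### Proof of Theorem 4.1

After the reductions of Section III, the system is scalar, and we may take $H=1$. Put
$$X=x_0+\sum_{i\ge0}a^{-i-1}w_i.$$
The difference $x_n-a^nX=-\sum_{i\ge n}a^{n-i-1}w_i$ has bounded moments, so it suffices to estimate $a^tX$.

Set $y_n=0$ for $n<0$, and $\xi_n=y_n-a^nX$ for all $n\in\mathbb Z$. A candidate consists of a number $X'$ and a sequence $(y'_n)_{n<t}$ that vanishes for $n<0$ and satisfies $g(y'_n)=g(y_n)$. Its disturbance is $\xi'_n=y'_n-a^nX'$, and its state is $a^tX'$.

We will show that (3) implies
$$|a^t(X-X')|\le Ce^{Cb},\tag{8}$$
with $g$, $\varepsilon$ and $C$ independent of the noise scale $\sigma$. The theorem then follows from Lemma 3.1.

**Step 1: Choice of parameters.** Since $L>\beta$ and $T+1=J^2+2J+6$, we can fix $J\ge2$ and $\eta\in(0,\frac14)$ such that
$$4\beta^{T+1}(12/Q)^{1-\eta}\le\tfrac18.$$
Next fix positive numbers $\zeta<\min(\tau-T,\eta/18)$ and $\varepsilon_0<\min(1-\beta^{-\zeta},1/(4Q))$. We claim that $(c_m)$, $(\alpha_m)$ and $k_0\ge1$ can be chosen so that the following hold for all $k\ge k_0$.

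* **(P1)** For every real $s$, at most $3\zeta k$ of any $k$ consecutive integers $m$ satisfy $\|m\tau-s\|<\zeta$.
* **(P2)** For every $j\ge1$, at most $3k/4$ indices $m$ with $j<m\le k$ satisfy $c_m=c_{m-j}$.
* **(P3)** Let $i\ge1$ and $\delta\in[1,\beta^{T+2}]$, and let $0=r_0<\dots<r_{k-1}$ have increments in $\{T,T+1\}$. Then at most $(1-\eta)k$ indices $l$ satisfy $\|\alpha_{i+l}\beta^{r_l}\delta\|\le2/Q$.

Property (P1) is the uniform equidistribution of an irrational rotation.

For (P2), take independent fair bits. For fixed $j$, the indicators of $c_m=c_{m-j}$ are independent and fair. By Hoeffding's inequality, (P2) fails for a given $k$ with probability at most $ke^{-k/8}$. The Borel–Cantelli lemma applies.

For (P3), take the $\alpha_m$ independent and uniform. Replace $\delta$ by a point of a grid of spacing $Q^{-1}\beta^{-(T+1)(k-1)}$ in $[1,\beta^{T+2}]$, and replace $2/Q$ by $3/Q$. There are at most $\beta Q\beta^{(T+1)k}$ grid points, $2^k$ increment sequences and $2^k$ sets of indices. By (1), each inequality has probability at most $12/Q$. So the grid version fails for given $i,k$ with probability at most $\beta Q\,8^{-k}$. Apply Lemma 3.2 to the indicators of failure. They vanish as soon as $\beta Q\,2^{-k}<1$.

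**Step 2: Clean frames.** The argument from here on is symmetric in the two trajectories, so assume $|X'|\le|X|$ and $X\ne0$. Put $s=\log_\beta|X|$ and $s'=\log_\beta|X'|\in[-\infty,s]$. The orbit $a^nX$ enters frame $m$ at time $n_m=\lceil m\tau-s\rceil$. It visits the shells of that frame in order, at the times $I_m=\{n_m,\dots,n_m+T-1\}$. Note that $n_{m+1}-n_m\in\{T,T+1\}$.

Let $K\ge0$ be the number of frames completed before time $t$. Then $|a^tX|\le\beta^{(K+2)\tau}$. We call a frame $m\le K$:

* *noisy* if $|\xi_n|+|\xi'_n|>\varepsilon_0$ for some $n\in I_m$;
* *borderline* if, for some $n\in I_m$, either $n+s$ or $n+s'$ is at distance less than $\zeta$ from a shell endpoint $m'\tau+i$, where $0\le i\le T$;
* *clean* if it is neither noisy nor borderline.

For $n+s$, being near an endpoint forces $m'=m$. For $n+s'$, it forces $|(m-m')\tau-(s-s')|<\tau$, which leaves at most two values of $m-m'$, independent of $m$. Thus every borderline frame satisfies one of three fixed conditions of the type in (P1). Among any $k\ge k_0$ consecutive frames, at most $9\zeta k\le\eta k/2$ are borderline.

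Let $m$ be clean and $n\in I_m$. Since $\varepsilon_0<1-\beta^{-\zeta}$, the measurement $y_n$ lies in the same shell as $a^nX$ and has the same sign. Likewise, $y'_n$ lies in the same shell as $a^nX'$ with the same sign, or both lie outside all shells.

The first trajectory emits $J+1$ consecutive ones in the marker of frame $m$, so the second does too. Along an orbit, only a marker can produce $J+1$ consecutive ones. Hence $a^nX'$ enters some frame $m-j$ exactly at time $n_m$. This gives $|j\tau-(s-s')|<1$, so $j\ge0$, and $j$ is the same for all clean frames. The last two header shells show that $c_m=c_{m-j}$ and that $X$ and $X'$ have the same sign.

Suppose in addition that $j=0$. For the first trajectory, all the numbers rounded in (4) are within $\frac14$ of $V=Q\alpha_m|a^{n_m}X|$. Their integer parts take at most two consecutive values. The corresponding Gray words differ in only one coordinate, so the emitted word equals one of them. It is therefore $\Gamma(f\bmod Q)$ for an integer $f$ with $-\frac14\le V-f<\frac54$. The same holds for the second trajectory. The two emitted words agree and $\Gamma$ is injective, so
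$$\big\|\alpha_m\,|a^{n_m}(X-X')|\big\|\le2/Q.\tag{9}$$

**Step 3: Counting noisy frames.** We define an integer $k$ in two cases.

* If there is no clean frame, or if $j\ge1$, put $k=K$.
* If there is a clean frame and $j=0$, let $k$ be the number of $m\le K$ with $|a^{n_m}(X-X')|\ge1$. These are the last $k$ frames. At the first of them, this quantity is at most $\beta^{T+2}$.

In both cases,
$$|a^t(X-X')|\le2\beta^{(k+2)(T+1)}.\tag{10}$$

Suppose that $k\ge k_0$. Then at most $(1-\eta)k$ of the last $k$ frames are clean. This follows from (P2) in the first case, and from (9) and (P3) in the second. Hence at least $\eta k/2$ of these frames are noisy. They lie within the last $3k(T+1)$ time steps, so (3) gives
$$\varepsilon_0\eta k/2\le2b+1+6\varepsilon(T+1)k.$$
Take $\varepsilon=\varepsilon_0\eta/(24(T+1))$. Then $k\le k_0+4(2b+1)/(\varepsilon_0\eta)$ in all cases, and (10) yields (8). $\blacksquare$

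### Proof of Theorem 5.1

We make the reductions of Section III. In case (a), choose $s>p$ with $L>M^{1+s}$ and put $\chi=1$. In case (b), put $s=0$ and $\chi=2$. Fix $\gamma>M$, a small $\eta>0$ and a large $A\ge1$ such that
$$\kappa=(\chi/L+4\eta)(1+1/A)\qquad\text{satisfies}\qquad\vartheta:=\kappa\gamma^{1+s}<1.$$

**Step 1: Coordinates.** Define $c>1$ by $c^dM=\gamma$, and put $F_1=cF$. By observability, the Gramian
$$\sum_{k\ge1}(HF_1^{-k})^\top HF_1^{-k}$$
is positive definite. Choose coordinates in which it is the identity. Then $F_1^\top F_1=I+H^\top H$, and taking determinants gives $\gamma^2=1+|H|^2$. Thus
$$F=c^{-1}O\Sigma,$$
where $O$ is orthogonal, and $\Sigma$ stretches the direction $H^\top$ by $\gamma$ and fixes $\ker H$. In particular,
$$|Fx|\le\gamma|x|,\qquad|\Sigma x-x|\le|Hx|,\qquad|Fx|\le|x|+|Hx|.\tag{11}$$

**Step 2: Counting orbits of length $T$.** For $D\in\mathbb R^d$, define its *pattern*
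$$S(D)=\{0\le r<T:\ |HF^rD|\ge A\}.$$
The pattern is determined by the position of $D$ relative to $2T$ hyperplanes, so the number of patterns is polynomial in $T$. By (11),
$$|F^TD|\le\gamma^{|S(D)|}(|D|+AT).\tag{12}$$

We claim that there is a polynomial $\pi$ with the following property. The points of any unit cube that have a given pattern $S$ can be split into at most $\pi(T)\gamma^{|S|}$ *classes*, such that any $D,D'$ in one class satisfy
$$|HF^r(D-D')|\le\eta\quad(0\le r<T),\qquad|F^T(D-D')|\le1.\tag{13}$$

To prove this, let $\mathcal C_0$ be the centered ball of radius $\varrho=2AT+\sqrt d$. Define
$$\mathcal C_{r+1}=\begin{cases}O\Sigma\,\mathcal C_r,&r\in S,\\(1+1/T)\,O\,\mathcal C_r,&r\notin S.\end{cases}$$
Each $\mathcal C_r$ is convex and contains $\mathcal C_0$, and $\operatorname{vol}\mathcal C_T\le e^d\gamma^{|S|}\operatorname{vol}\mathcal C_0$.

Let $D,D'$ lie in the cube and have pattern $S$, and put $e_r=F^r(D-D')$. We show by induction that $e_r\in\mathcal C_r$. The step is immediate for $r\in S$. For $r\notin S$, (11) gives $|\Sigma e_r-e_r|\le2A\le\varrho/T$, so $\Sigma e_r\in(1+1/T)\mathcal C_r$.

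By comparing volumes, $\mathcal C_T$ can be covered by at most $(4e\varrho/\eta')^d\gamma^{|S|}$ balls of radius $\eta'\le1$. Since $F$ has no eigenvalue inside the unit circle, the norms of $F^{-1},\dots,F^{-T}$ are bounded by a polynomial in $T$. So (13) holds for an $\eta'$ whose reciprocal is polynomial in $T$. This proves the claim.

**Step 3: Describing a difference of trajectories.** Set $x_n=0$ for $n<0$ and $w_{-1}=x_0$. Let $\xi_n=(w_n,v_n)$, with all other disturbances at negative times equal to zero. Candidates follow the same convention. We run Alg 1 at multiples of $T$ and predict in between, so it suffices to bound the error at multiples of $T$.

Block $m\ge-1$ consists of the times $mT,\dots,mT+T-1$. For the true trajectory and the chosen candidate, put
$$D_m=x_{mT}-x'_{mT},\qquad z_n=y_n-y'_n,\qquad h_m=\sum_{n\in\text{block }m}\big(\|\xi_n\|_1+\|\xi'_n\|_1\big).$$

Given $T$, observability and the invertibility of $F$ provide a $B$ such that $|D|>B$ implies $|S(D)|\ge\lfloor T/d\rfloor$. There is also an $\varepsilon_0>0$ such that $h_m<\varepsilon_0$ implies
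$$|z_{mT+r}-HF^rD_m|\le\eta\quad(0\le r<T),\qquad|D_{m+1}-F^TD_m|\le1.$$

Let $t=(j+1)T$, and suppose that the error satisfies $|D_{j+1}|>B$. Since $D_{-1}=0$, there is a last $i\le j$ with $|D_i|\le B$. We attach to the two trajectories a *description* on blocks $i,\dots,j$. It lists the unit lattice cubes containing $D_i,\dots,D_{j+1}$, together with one tag for each block. Each tag has a weight, which involves a parameter $\lambda>0$ chosen in Step 4.

*The first block, and any block with $h_m\ge\varepsilon_0$.* The tag is $l=\lfloor h_m/\varepsilon_0\rfloor$. There is a constant $C_T$ such that, given the present cube and $l$, there are at most $C_T(l+1)^d$ possible next cubes, and
$$1+|D_{m+1}|\le C_T(l+1)(1+|D_m|).$$
The weight is $(C_T(l+1))^se^{-\lambda\varepsilon_0l}$.

*Any other block.* The tag is the class of $D_m$, whose pattern satisfies $|S|\ge\lfloor T/d\rfloor$. There are at most $5^d$ possible next cubes. By (12),
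$$1+|D_{m+1}|\le(2+AT)\gamma^{|S|}(1+|D_m|).$$
Fix a representative $D^*$ of each class. For $r\in S$ and $n=mT+r$, put $\bar z_n=HF^rD^*$. Then $|\bar z_n|\ge A$ and $|z_n-\bar z_n|\le2\eta$.

Take $\alpha_n,\theta_n\in[0,1)$ in (5). Since the two trajectories give the same symbol at time $n$, the following event $E_n$ occurs.

* In case (a): modulo one, $\alpha_n(y_n-\bar z_n)+\theta_n$ is within $2\eta$ of the quantization arc that contains $\alpha_ny_n+\theta_n$.
* In case (b): $\|\alpha_n\bar z_n\|\le1/L+2\eta$.

The weight is $\big((2+AT)\gamma^{|S|}\big)^s\prod_{r\in S}\mathbf 1_{E_{mT+r}}$.

Let $Z_{i,j}(y)$ be the sum of the products of the weights, taken over all possible descriptions on blocks $i,\dots,j$. This is a countable sum, and in case (b) it does not depend on $y$. Retaining only the actual description gives
$$(1+|D_{j+1}|)^s\exp\Big(-\lambda\sum_{m=i}^jh_m\Big)\le(1+B)^sZ_{i,j}(y).\tag{14}$$

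**Step 4: Choosing the quantizers.** Let all $\alpha_n,\theta_n$ be independent and uniform on $[0,1)$, and fix $y$. The phase $\{\alpha_ny_n+\theta_n\}$ is independent of $\alpha_n$. So (1) gives $P(E_n)\le\kappa$ in both cases, and these events are independent across times.

Consider a block other than the first, starting from any given cube. The expected total weight of its tags and next cubes is at most
$$\pi_1(T)\,\vartheta^{\lfloor T/d\rfloor}+\sum_{l\ge1}C_T^{1+s}(l+1)^{d+s}e^{-\lambda\varepsilon_0l},$$
where $\pi_1$ is a polynomial. Choose $T$ so that the first term is at most $\frac1{16}$. Then choose $\lambda$ so that the second term is at most $\frac1{16}$.

The initial cube and the first block contribute a constant factor. With $k=j-i+1$, the expectation of $Z_{i,j}(y)$ over the quantizers is therefore at most $C8^{-k}$, for every $y$.

Now choose $\varepsilon$ with $e^{2\lambda\varepsilon T}\le\frac32$. None of the constants chosen so far depends on the noise scale $\sigma$. Fix $\sigma$ so that Lemma 3.1 supplies the exponential moment of $b$ needed in Step 5. Apply Lemma 3.2 to the averages $\mathbb E_yZ_{i,j}(y)$, with $c_m$ the quantizer parameters of block $m$. We obtain deterministic quantizers such that
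$$\mathbb E_yZ_{i,j}(y)\le C2^{-k}\qquad\text{for all }i\le j.\tag{15}$$

**Step 5: The error bound.** By (3) and (14),
$$(1+|D_{j+1}|)^s\le Ce^{2\lambda b}(3/2)^kZ_{i,j}(y).\tag{16}$$

In case (a), sum over the possible values of $i$ and use (15). This gives $\mathbb E\big[|D_{j+1}|^se^{-2\lambda b}\big]\le C$. By Hölder's inequality,
$$\mathbb E|D_{j+1}|^p\le C\big(\mathbb Ee^{2\lambda pb/(s-p)}\big)^{1-p/s},$$
which is bounded uniformly in $j$.

In case (b), $Z_{i,j}$ is deterministic. Then (15) and (16) give $(4/3)^k\le Ce^{2\lambda b}$, so $k\le C(1+b)$. By (11) and (3),
$$|D_{j+1}|\le\gamma^{Tk}(B+2b+1+2\varepsilon Tk)\le Ce^{Cb},$$
with $C$ independent of $\sigma$. Lemma 3.1 bounds the $p$-th moment of the right side. $\blacksquare$

### Proof of Proposition 6.2

The fusion center keeps a prediction $\hat x_n$ and a range $\Delta_n\ge1$, starting from $\hat x_0=0$ and $\Delta_0=1$.

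* If $|y_n-\hat x_n|>\Delta_n$, the sensor reports an overflow. Then $\hat x_{n+1}=a\hat x_n$ and $\Delta_{n+1}=4|a|\Delta_n$.
* Otherwise, the sensor reports which of $L-1$ equal subintervals of $[\hat x_n-\Delta_n,\hat x_n+\Delta_n]$ contains $y_n$. Then $\hat x_{n+1}$ is $a$ times the midpoint of that subinterval, and $\Delta_{n+1}=\max(1,\Delta_n/2)$.

Put
$$r_n=\frac{|x_n-\hat x_n|+|v_n|}{\Delta_n},\qquad\nu_n=|w_n|+|a||v_n|+|v_{n+1}|.$$
An overflow implies $r_n>1$. Let $\omega_n=r_n/4$ if there is an overflow at time $n$, and $\omega_n=1/4$ otherwise. In both cases $\omega_n\ge\frac14$ and
$$r_{n+1}\le\omega_n+\nu_n/\Delta_{n+1}.$$

Choose $K$ with $2^K\ge8|a|$, and set $U_n=\Delta_n\max(\frac12,r_n)^K$. If $\nu_n/\Delta_{n+1}\le\omega_n$, then $r_{n+1}\le2\omega_n$, and this gives $U_{n+1}\le U_n/2+1$. Otherwise $\Delta_{n+1}<4\nu_n$ and $\max(\frac12,r_{n+1})\le2\nu_n$. Hence in all cases
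$$U_{n+1}\le\tfrac12U_n+1+4\nu_n(2\nu_n)^K.$$
By Minkowski's inequality, every moment of $U_n$ is bounded. Finally, $|x_n-\hat x_n|\le2^{K-1}U_n$. $\blacksquare$
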